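\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ucb}{\overline{\mu}}
\newcommand{\lcb}{\underline{\mu}}
\newcommand{\emp}{\widehat{\mu}}
\newcommand{\event}{\mathcal{E}}
\newcommand{\envy}{\texttt{envy}}
\newcommand{\noenvy}{$\epsilon$-\texttt{no-envy}}

\title{A short analysis of the online certification of envy-freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An audit for envy-freeness tests whether a user would be better served by
someone else's recommendations. The OCEF algorithm of Do, Corbett-Davies, Atif
and Usunier runs this test online, with guarantees on correctness, user
experience, duration and cost. We give a short proof of these guarantees for
the same algorithm and the same confidence bounds. One linear bound gives each
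arm a quota of pulls, and also gives a deadline after which the baseline is
never pulled. The duration is at most the deadline plus the quotas. The only
results we import are Hoeffding's lemma and Ville's inequality.
\end{abstract}

\section{Introduction}

Personalized recommender systems treat their users differently, and an auditor
may want to know whether each user benefits from the difference.
\citet{do2022} formalize this question as \emph{envy-freeness}: nobody should
prefer the recommendation policy of another user. Testing it requires trying
other users' policies without harming the audited user too much. Their
algorithm OCEF treats the policies as bandit arms and the user's own policy as
a \emph{baseline} of unknown mean. Their main theorem says that OCEF answers
correctly, keeps a fraction $1-\alpha$ of the baseline performance at all times,
and has small duration and cost.

The hard part is the duration, because OCEF falls back on the baseline for two
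different reasons: its estimate of the baseline may be too coarse, or its safety
budget may be too low. The original proof examines the last pull of the
baseline and splits into cases according to the reason. It inverts an
iterated-logarithm confidence radius, substitutes the result into a sum of
linear and square-root terms, and then estimates the nested logarithms that
arise. It also imports two different concentration inequalities.

We simplify this analysis in three ways. \textbf{(1)} We do not count baseline
pulls. We exhibit a deterministic time after which neither reason can apply,
which removes the last-pull argument and its cases. \textbf{(2)} We bound $n$
times the confidence radius by a linear function of the sample size $n$. This
one inequality replaces the inversion, the square-root estimates and the
estimates of logarithms of sample sizes. \textbf{(3)} We derive all confidence
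bounds from one maximal inequality, without Freedman's inequality or a cited
law of the iterated logarithm.

Sec.~\ref{sec:related} credits the earlier ideas that we use.
Sec.~\ref{sec:cert} describes the algorithm and states the theorem. The complete
proof is in App.~\ref{app:proofs}.

\section{Related work}\label{sec:related}

\paragraph{Auditing for envy}
The problem, the algorithm and Theorem~\ref{thm:main} are due to
\citet{do2022}. The appendix of their arXiv version contains the only earlier
proof that we know of. We keep its observation that an undecided arm has a gap
no larger than a multiple of the confidence radii. We also keep its short
deductions of correctness and cost, adding one sign case to the proof of the
conservative constraint. What changes is the argument for the duration and the
estimates that support it.

\paragraph{Conservative bandits}
\citet{wu2016} introduced the conservative constraint and the pessimistic budget
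test, and the original analysis of OCEF adapts theirs. A budget test based on
Freedman's inequality appears in \citet{garcelon2020}. The idea that a bounded
amount of baseline play pays for all exploration is familiar in regret
minimization \citep{kazerouni2017,du2021}. In particular, \citet{yang2022} use
it to simplify regret analyses. In pure exploration, \citet{nouli2026} study a
regret budget with a fixed horizon and a known baseline mean. None of these
works bounds the stopping time of OCEF.

\paragraph{Confidence sequences}
OCEF uses the radii of \citet{jamieson2014}. We verify them by the classical
union bound over geometric epochs; see \citet{howard2021} for its history.
Bounding a logarithm by a line is also a standard device
\citep[e.g.,][]{antos2010}. We claim neither technique as new.

\section{Certifying envy-freeness}\label{sec:cert}

\subsection{The bandit problem}

There is a baseline arm $0$ and there are $K\ge1$ other arms, indexed by
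$[K]=\{1,\dots,K\}$. In round $t$ the auditor pulls an arm $k_t$ and receives
$r_t\in[0,1]$, whose mean given the past and $k_t$ is $\mu_{k_t}$. The round
\emph{explores} if $k_t\ne0$. The \emph{duration} $\tau$ is the number of rounds
played, and the \emph{cost} is $\sum_{s\le\tau}(\mu_0-\mu_{k_s})$.

Fix $\epsilon,\alpha\in(0,1]$ and $\delta\in(0,\frac12)$. The answer \envy{} is
correct if $\mu_k>\mu_0$ for some $k$. The answer \noenvy{} is correct if
$\mu_k\le\mu_0+\epsilon$ for all $k$. The \emph{conservative constraint} is
\begin{equation}\label{eq:safe}
Z_t:=\sum_{s=1}^t\mu_{k_s}-(1-\alpha)\mu_0t\ \ge\ 0
\qquad\text{for every round }t.
\end{equation}

\subsection{The OCEF algorithm}

\paragraph{Confidence bounds}
Fix a tuning constant $\omega\in(0,1]$ and put
\[
\rho=1+\omega,\qquad
B=2(K+1)\Big(\frac{2(2+\omega)}{\omega\delta}\Big)^{1/\rho},\qquad
c=\frac{B}{\log\rho}.
\]
For $n\ge1$, let
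\[
b(n)=(1+\sqrt\omega)\sqrt{\frac{\rho\log(c\log(\rho n))}{2n}},\qquad
\phi(n)=\sqrt{\frac n2\log\frac{6n^2}{\delta}}+\frac23\log\frac{6n^2}{\delta}.
\]
These are the formulas of \citet{do2022} for rewards in $[0,1]$; in their
notation, $\sigma=\frac12$ and $c=2(K+1)/\theta$. They set $\phi(0)=0$ and give
an unpulled arm some radius larger than $b(1)$. We write that radius as
$b(0)=\kappa\,b(1)$, with a constant $\kappa>1$. Since $B\ge4\sqrt{12}>e^2$, we
have $b(0)>b(1)>1$.

Let $N_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds, and
$\emp_k(t)$ their average reward, taken to be $0$ if there are none. Set
\[
\beta_k(t)=b(N_k(t)),\qquad
\lcb_k(t)=\emp_k(t)-\beta_k(t),\qquad
\ucb_k(t)=\emp_k(t)+\beta_k(t).
\]
\emph{Whenever we discuss round $t$, an omitted time argument is $t-1$. A sum
$\sum_k$ runs over $[K]$.}

\paragraph{Sampling and stopping}
Start from the active set $S_0=[K]$. Round $t=1,2,\dots$ has four steps.
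\begin{enumerate}
\item Pick a candidate $\ell\in S_{t-1}$ by any rule based on the past, possibly
randomized, and compute
\begin{align*}
\Phi(t)&=\min\Big(\sum_kN_k\beta_k,\ \phi\Big(\sum_kN_k\Big)\Big),\\
\xi_t&=\sum_kN_k\emp_k-\Phi(t)+\lcb_\ell+\big(N_0-(1-\alpha)t\big)\ucb_0.
\end{align*}
\item Pull $\ell$ if both the \emph{width test} ($\beta_0\le\beta_k$ for all
$k\in S_{t-1}$) and the \emph{budget test} ($\xi_t\ge0$) pass. Otherwise pull
arm $0$.
\item Set $S_t=\{k\in S_{t-1}:\ucb_k(t)>\lcb_0(t)+\epsilon\}$.
\item Return \envy{} if $\lcb_k(t)>\ucb_0(t)$ for some $k\in S_t$. Return
\noenvy{} if $S_t$ is empty.
\end{enumerate}

\subsection{Analysis}

With $\log^+=\max(1,\log)$, define for $k\in[K]$
\[
\eta_k=\max(\mu_k-\mu_0,\ \mu_0+\epsilon-\mu_k),\qquad
h_k=\max\Big(1,\frac1{\eta_k}\Big),\qquad
\Lambda_k=\log\Big(\frac K\delta\log^+\frac{Kh_k}{\delta\eta_k}\Big).
\]
Note that $\epsilon/2\le\eta_k\le2$.

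\begin{theorem}[Theorem 1 of \citealp{do2022}]\label{thm:main}
With probability at least $1-\delta$, all of the following hold.
\begin{itemize}
\item OCEF is correct and obeys the conservative constraint \eqref{eq:safe}.
\item Its duration is
$\displaystyle O\bigg(\sum_{k=1}^K
\frac{h_k\Lambda_k}{\min(\alpha\mu_0,\eta_k)}\bigg)$.
\item Its cost is
$\displaystyle O\bigg(\sum_{k:\mu_k<\mu_0}
\frac{(\mu_0-\mu_k)h_k\Lambda_k}{\eta_k}\bigg)$.
\end{itemize}
The implied constants depend only on the tuning constants $\omega$ and $\kappa$.
\end{theorem}

The duration bound is read as $+\infty$ when $\mu_0=0$. The constant $\kappa$
and the truncation in $\log^+$ make explicit two conventions that the original
statement needs; App.~\ref{app:conv} explains why.

The proof turns on one fact: while arm $k$ is undecided, $\beta_0$ and $\beta_k$
cannot both be below $\eta_k/4$. We use it twice. Once $\beta_k$ is below this
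level, the width test prevents further pulls of $k$, so each arm has a quota.
Once $\beta_0$ is below this level for every $k$, the width test always passes.
The quotas force this to happen, since all remaining rounds go to the baseline.
From then on $\xi_t$ is at least $\alpha\mu_0t$ minus a fixed amount, so the
budget test eventually passes as well. Every later round uses up one unit of
quota.

\section{Conclusion}

The guarantees of OCEF follow from a quota for each arm and a deadline for the
baseline, both read off one linear bound. The argument covers every rule for
choosing candidates and every $\omega\in(0,1]$. It also gives explicit bounds
(Theorem~\ref{thm:explicit}). We chose their numerical constants for brevity and
do not claim that they improve on those in the original appendix.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Useful lemmas}

We use two classical facts. By Hoeffding's lemma \citep{hoeffding1963}, a random
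variable $X\in[0,1]$ satisfies
$\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{\lambda^2/8}$ for all real
$\lambda$, and the same holds conditionally. By Ville's inequality
\citep{ville1939}, a nonnegative supermartingale started at $1$ ever reaches
$e^u$ with probability at most $e^{-u}$. All processes are frozen when OCEF
stops.

\begin{lemma}[Confidence bounds]\label{lem:conf}
With probability at least $1-\delta$, the following event $\event$ occurs: for
all $t\ge0$,
\[
|\emp_k(t)-\mu_k|\le\beta_k(t)\quad(0\le k\le K),
\qquad
\Big|\sum_kN_k(t)\big(\emp_k(t)-\mu_k\big)\Big|\le\Phi(t+1).
\]
\end{lemma}

\begin{proof}
For a set $J$ of arms, let $N_J(t)$ count the rounds $s\le t$ with $k_s\in J$,
and let $D_J(t)$ be the sum of $r_s-\mu_{k_s}$ over these rounds. By Hoeffding's
lemma, $\exp(\lambda D_J(t)-\lambda^2N_J(t)/8)$ is a supermartingale. For
$u,v>0$, Ville's inequality with $\lambda=\pm\sqrt{8u/v}$ gives
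\begin{equation}\label{eq:max}
\mathbb P\Big[\exists t:\ N_J(t)\le v,\ |D_J(t)|\ge\sqrt{uv/2}\,\Big]\le2e^{-u}.
\end{equation}

The first claim holds for unpulled arms because $b(0)>1$. If
$\rho^{j-1}\le n<\rho^j$ for an integer $j\ge1$, then $c\log(\rho n)\ge Bj$.
Since $(1+\sqrt\omega)^2\ge\rho$, this gives
$(nb(n))^2\ge\frac12\rho^{j+1}\log(Bj)$. Apply \eqref{eq:max} with $J=\{k\}$,
$v=\rho^j$ and $u=\rho\log(Bj)$. Summing over $k$ and $j$, the first claim fails
with probability at most
\[
2(K+1)B^{-\rho}\sum_{j\ge1}j^{-\rho}
\le\frac{\omega\delta}{2(2+\omega)}\Big(1+\frac1\omega\Big)\le\frac\delta3.
\]

The first claim implies $|D_{[K]}(t)|\le\sum_kN_k(t)\beta_k(t)$, so it remains
to show $|D_{[K]}(t)|\le\phi(N_{[K]}(t))$. Apply \eqref{eq:max} with $J=[K]$,
$v=n$ and $u=\log(6n^2/\delta)$, for which $\sqrt{uv/2}\le\phi(n)$. The failure
probability is at most $\sum_{n\ge1}\delta/(3n^2)\le2\delta/3$.
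\end{proof}

For $k\in[K]$, define the \emph{quota} $m_k$ by
\[
L_k=\log\Big(c\log\frac{512}{\eta_k^2}\Big),\qquad
m_k=\Big\lceil\frac{128L_k}{\eta_k^2}\Big\rceil.
\]
Since $c>e^2$ and $\eta_k\le2$, we have $L_k>2$.

\begin{lemma}[Linear bound]\label{lem:line}
For all $k\in[K]$ and all integers $n\ge0$, we have
$nb(n)<\frac{\eta_k}{8}(n+m_k)$. In particular,
\[
\textup{(a)}\quad b(n)<\frac{\eta_k}4\ \text{ if }n\ge m_k,
\qquad\qquad
\textup{(b)}\quad nb(n)<\frac{m_k\eta_k}4\ \text{ if }n\le m_k.
\]
\end{lemma}

\begin{proof}
The case $n=0$ is trivial. Let $n\ge1$ and $a=256/\eta_k^2$. As $\log(2a)\ge1$,
we have $\log(2n)\le\log(2a)+n/a\le e^{n/a}\log(2a)$. Using $\omega\le1$ and
$aL_k\le2m_k$, we get
\[
(nb(n))^2\le4n\log(c\log(2n))\le4n\Big(L_k+\frac na\Big)
\le\frac4a\,n(n+2m_k)<\frac{\eta_k^2}{64}(n+m_k)^2.\qedhere
\]
\end{proof}

\subsection{Correctness, duration and cost}

Define the total quota $m$, its weighted version $w$, and the \emph{deadline}
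$T$ by
\[
m=\sum_km_k,\qquad w=\sum_km_k\eta_k,\qquad
T=\max\Big(2m,\ \frac{4w+2b(0)}{\alpha\mu_0}\Big).
\]

\begin{theorem}[Explicit guarantees]\label{thm:explicit}
On $\event$, OCEF is correct and obeys \eqref{eq:safe}. It pulls each arm
$k\in[K]$ at most $m_k$ times, and it never pulls the baseline in a round $t>T$.
Hence $\tau\le T+m$, and the cost is at most
$\sum_{k:\mu_k<\mu_0}(\mu_0-\mu_k)m_k$.
\end{theorem}

\begin{proof}
On $\event$, every arm satisfies
$\mu_k-2\beta_k\le\lcb_k\le\mu_k\le\ucb_k\le\mu_k+2\beta_k$ at all times.

\medskip\noindent\textbf{Correctness.}
If arm $k$ triggers \envy{} in round $t$, then
$\mu_k\ge\lcb_k(t)>\ucb_0(t)\ge\mu_0$. If it is removed in round $t$, then
$\mu_k\le\ucb_k(t)\le\lcb_0(t)+\epsilon\le\mu_0+\epsilon$. So either answer is
correct.

We have $Z_0=0$, and a baseline pull adds $\alpha\mu_0\ge0$ to $Z$. It therefore
suffices to check \eqref{eq:safe} in a round $t$ that explores. In such a round,
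\[
Z_t=\Big(\sum_kN_k\mu_k+\mu_\ell\Big)+q\mu_0,\qquad q=N_0-(1-\alpha)t.
\]
If $q\ge0$, every term is nonnegative. If $q<0$, then $q\mu_0\ge q\ucb_0$, and
on $\event$ the bracket is at least $\sum_kN_k\emp_k-\Phi(t)+\lcb_\ell$. Thus
$Z_t\ge\xi_t\ge0$.

\medskip\noindent\textbf{Quotas.}
In every round $t$ that is played,
\begin{equation}\label{eq:overlap}
\eta_k\le2\beta_0+2\beta_k\qquad\text{for all }k\in S_{t-1}.
\end{equation}
For $t=1$ this holds because $\eta_k\le2$ and $b(0)>1$. For $t>1$, arm $k$ was
not removed in the previous round and did not trigger \envy, so
$\ucb_k>\lcb_0+\epsilon$ and $\lcb_k\le\ucb_0$. These bound
$\mu_0+\epsilon-\mu_k$ and $\mu_k-\mu_0$, respectively, by $2\beta_0+2\beta_k$.

If round $t$ pulls $k\in[K]$, the width test gives $\beta_0\le\beta_k$. Then
$\beta_k\ge\eta_k/4$ by \eqref{eq:overlap}, so $N_k<m_k$ by
Lemma~\ref{lem:line}(a). Thus arm $k$ is pulled at most $m_k$ times. This gives
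the cost bound, and shows that at most $m$ rounds explore.

\medskip\noindent\textbf{Deadline.}
Suppose that a round $t>T$ is played. Then $N_0\ge t-1-m\ge m$, so
Lemma~\ref{lem:line}(a) gives $\beta_0<\eta_k/4$ for every $k\in[K]$. By
\eqref{eq:overlap}, every active arm has $\beta_k>\eta_k/4>\beta_0$, and the
width test passes.

For the budget test, put $g_k=\ucb_0-\lcb_k$. Substituting
$\Phi(t)\le\sum_kN_k\beta_k$ and $N_0=t-1-\sum_kN_k$ in the definition of
$\xi_t$ gives
\[
\xi_t\ \ge\ \alpha t\,\ucb_0-\sum_kN_kg_k-g_\ell.
\]
Every $k\in[K]$, active or not, satisfies
\[
g_k\le\mu_0-\mu_k+2\beta_0+2\beta_k\le\tfrac32\eta_k+2\beta_k.
\]
Since $N_k\le m_k$, Lemma~\ref{lem:line}(b) gives $N_kg_k\le2m_k\eta_k$. Whether
or not $N_\ell=0$, we have $\beta_\ell\le N_\ell\beta_\ell+b(0)$, so likewise
$g_\ell\le2m_\ell\eta_\ell+2b(0)$. Therefore
\[
\xi_t\ \ge\ \alpha\mu_0t-4w-2b(0)\ >\ 0.
\]
Both tests pass, so round $t$ explores. As at most $m$ rounds explore,
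$\tau\le T+m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
By Lemma~\ref{lem:conf}, the conclusions of Theorem~\ref{thm:explicit} hold with
probability at least $1-\delta$. We have $c=O(K/\delta)$ and
$\log(512/\eta_k^2)\le8\log^+(Kh_k/(\delta\eta_k))$, so $L_k\le\Lambda_k+O(1)$.
Since $\Lambda_k\ge\log2$ and $\frac12\le1/\eta_k\le h_k$, it follows that
$m_k=O(h_k\Lambda_k/\eta_k)$. This gives the stated cost.
Lemma~\ref{lem:line}(b) with $n=1$ gives $b(0)=\kappa b(1)\le\kappa w/4$, so
\[
\tau\le3m+\frac{(4+\kappa/2)\,w}{\alpha\mu_0}
=O\bigg(\sum_kh_k\Lambda_k\Big(\frac1{\eta_k}+\frac1{\alpha\mu_0}\Big)\bigg),
\]
which is the stated duration.
\end{proof}

\section{Two conventions in the statement}\label{app:conv}

This section compares Theorem~\ref{thm:main} with its original wording. The
proof does not use it.

\paragraph{The radius of an unpulled arm}
\citet{do2022} ask only that $b(0)>b(1)$. Theorem~\ref{thm:explicit} covers every
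such finite choice, and any valid duration bound must depend on that choice.
Indeed, let $b(0)>2$. Until the first exploration, no arm can be removed or
trigger \envy, and $\xi_t=(\alpha t-1)\ucb_0-b(0)$. Hence $\xi_1<0$, and
$\xi_t\le t(1+b^*)-b(0)$ for $t\ge2$, where $b^*=\sup_{n\ge1}b(n)<\infty$. So
$\tau\ge b(0)/(1+b^*)$ on every run. The dependence does not appear in the
original proof because that proof drops the term $\lcb_\ell$, which can be
negative.

\paragraph{The inner logarithm}
The original statement has $\log$ where $\Lambda_k$ has $\log^+$, and its proof
takes $K\ge2$ at the corresponding step. For $K\ge2$ we have
$Kh_k/(\delta\eta_k)>2$ and $\Lambda_k\ge\log4$. Removing the truncation then
lowers $\Lambda_k$ by at most $\log(1/\log2)<\Lambda_k/2$, so the two statements
are equivalent. For $K=1$ the untruncated expression can be negative, for
example when $\eta_1=2$ and $\delta$ is close to $\frac12$, and the truncation
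is needed.

\end{document}
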